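# A Short Regret Analysis for Online Assortment Optimization with High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

We give a short proof of the regret bounds that Wang, Wei and Yao state for their Lasso-RP-MNL algorithm: $\tilde{\mathcal O}(T^{2/3}\log d)$ in the data-poor regime and $\tilde{\mathcal O}(\sqrt T\log d)$ in the data-rich regime. The proof compares the fitted model with a truncation of the true coefficient vector, which the random projection does not distort. It improves the dependence on the sparsity, the projection dimension and $\log T$, as well as the failure probability. One tuning parameter has to be corrected. With the original radius of the local likelihood constraint, the data-rich bound is false, and a two-product instance has regret $\Omega(T^{5/8})$. We prove the data-poor bound for the original radius, and both bounds for an enlarged one.

*Key words:* Online assortment optimization, high-dimensional data, Lasso, random projection, multinomial logit model, upper-confidence bound.

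## 1. Introduction

An online platform that shows each visitor a few products must learn what visitors want from the choices they make. When the number $d$ of features exceeds the number $T$ of visitors, learning has to exploit structure, such as the fact that only $s\ll d$ features matter.

The Lasso-RP-MNL algorithm of Wang, Wei and Yao (n.d.), hereafter WWY, is built for this setting. It selects features by a thresholded Lasso, compresses the others into $m$ random coordinates, and offers optimistic assortments under the multinomial logit (MNL) model. Let $\mathcal G_0(T)$ be the Lasso error bound and $\beta_{\min}$ the smallest magnitude of a nonzero coefficient. Theorem 4 of WWY asserts that for all $T$ beyond some $T_0$, with probability $1-2e^{-C_2m}-\mathcal O(1/T)$,

$$
\mathrm{Regret}(T)\lesssim
\begin{cases}
s^{11/4}m^{3/2}\log d\cdot T^{2/3}\log^4T, & \mathcal G_0(T)\ge\beta_{\min}/3\quad\text{(data-poor)},\\
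s^{2}m\log d\cdot T^{1/2}\log^3T, & \mathcal G_0(T)<\beta_{\min}/3\quad\text{(data-rich)}.
\end{cases}\tag{1}
$$

Their argument rests on sixteen auxiliary results. Ours has five short lemmas, and the saving has three sources.

1. We compare the estimate with the true vector truncated to the selected features. This removes the analysis of projection distortion.
2. One self-normalized inequality controls the noise of both estimators. This removes the covering argument and the Bernstein bound for likelihood ratios.
3. Every Hessian is within a constant factor of a Gram matrix. This removes the third-order expansions and the differentiation of the reward.

The second line of (1) cannot be proved for the algorithm exactly as tuned by WWY. The algorithm confines its estimate to a ball around the *Lasso estimate*, whereas their proof treats the ball as centered at the *truth*. In the data-rich regime the radius is about $T^{-1/2}$ and the Lasso bias is about $T^{-1/4}$, so the truth can lie outside. Section 5 turns this into a counterexample. We enlarge the radius in (7), a change that is inactive in the data-poor regime, and obtain (1) in full with smaller right-hand sides.

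## 2. Related Literature

This work belongs first to the literature on MNL bandits. Agrawal et al. (2019) show that overestimating attraction parameters overestimates the optimal reward, a fact we reprove. Chen et al. (2018) maximize the likelihood in a ball around a pilot estimate and verify that the truth is feasible. Our correction restores this step. Comparing Hessians with Gram matrices is standard for generalized linear bandits (Filippi et al. 2010), and Oh and Iyengar (2021) use it for product-level MNL confidence bounds. The self-normalized inequality and the determinant argument, both reproved below, follow Abbasi-Yadkori et al. (2011) and Dani et al. (2008). Widening a confidence set by $\epsilon\sqrt t$ to absorb a model error $\epsilon$ is also a known device (Zanette et al. 2020).

The second stream concerns sparsity. For linear rewards, Hao et al. (2020) obtain the rate $T^{2/3}$ and, with a second algorithm and a minimum-signal condition, the rate $\sqrt T$. Wang et al. (2023) study a linear-reward counterpart of Lasso-RP-MNL. Neither paper treats MNL choice, and we know of no argument for (1) other than WWY's. Our Lasso proof uses the basic inequality and convex localization from Bühlmann and van de Geer (2011). The observation that the penalty need not depend on the confidence level is due to Bellec et al. (2018).

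## 3. Problem Statement and Preliminaries

In round $t\le T$ a user arrives with $N_t\ge K$ candidate products, having features $x_{t,i}\in\mathbb R^d$ and rewards $r_{t,i}$. These lists are i.i.d. across rounds, which supplies the i.i.d. random samples that WWY use. The decision-maker offers a set $A_t$ with $|A_t|\le K$. The user picks $i_t\in A_t\cup\{0\}$ with probability proportional to $v_{t,i}=\exp(x_{t,i}^\top\beta^*)$, where $x_{t,0}=0$. Define

$$
R_t(A,v)=\frac{\sum_{i\in A}r_{t,i}v_i}{1+\sum_{i\in A}v_i},\qquad
\mathrm{Regret}(T)=\sum_{t=1}^T\Big[\max_{|A|\le K}R_t(A,v_t)-R_t(A_t,v_t)\Big].
$$

The support $\mathcal S^*$ of $\beta^*$ has size $s\ge1$, and $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_V^2=u^\top Vu$.

**Assumption A.1.** $\|\beta^*\|\le b$, $\|x_{t,i}\|_1\le x_{\max}$, and $0<r_{t,i}\le R_{\max}$, where $R_{\max}\ge1$.

Put $\eta=e^{x_{\max}b}$ and $\psi(y)=\log(1+\sum_ie^{y_i})$. Let $X_k$ have rows $x_{k,i}^\top$, $i\in A_k$. The negative log-likelihood, noise and Gram matrix of round $k$ are

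$$
\ell_k(\beta)=\psi(X_k\beta)-x_{k,i_k}^\top\beta,\qquad \xi_k=-\nabla\ell_k(\beta^*),\qquad M_k=X_k^\top X_k .
$$

If $p_i$ are the choice probabilities at utilities $y$, then $h^\top\nabla^2\psi(y)h=\sum_{i\neq0}p_ih_i^2-(\sum_{i\ne0}p_ih_i)^2$. By Cauchy–Schwarz this is at least $p_0\sum_{i\ne0}p_ih_i^2$. With $\gamma=(2\eta)^{-1}(1+2K\eta)^{-2}$ we therefore have

$$
0\preceq\nabla^2\psi(y)\preceq I\ \text{ for all }y,\qquad \nabla^2\psi(y)\succeq\gamma I\ \text{ if }\|y\|_\infty\le\log(2\eta).\tag{2}
$$

Constants, including $C$ and those hidden in $\lesssim$, $\asymp$ and $\mathcal O$, may depend on $K,b,x_{\max},R_{\max}$, on $\kappa,\mu$ below, and on the algorithm's fixed positive constants $c,\rho,L_3,\lambda_{\max},C_1,C_2,C_3,C_{lasso}$. They do not depend on $d,s,m,T,N_t$ or $\beta_{\min}$. The same uniformity applies to $o(1)$ as $T\to\infty$. WWY's statements leave the values of $C_{lasso}$ and $C_3$ open, and we take them sufficiently large.

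The sampling intensity $C_0$, the projection dimension and the horizon satisfy

$$
C_0\asymp s^2\log d\log T,\qquad 1\le m\le \log T/C_1+s\log d,\qquad T\ge\max\{T_1,C_0^{10}\},\tag{3}
$$

where $T_1$ is a large constant that we do not optimize. The first two conditions are WWY's tuning. The third holds once $T$ exceeds a polynomial in $s\log d$. Set

$$
\nu=3\sqrt{\log(dT)},\qquad D=(s+m)\log T .
$$

Then $s^2\nu^2\lesssim C_0$ and $\sqrt D\lesssim C_0$.

## 4. The Lasso-RP-MNL Algorithm

A round is either *random*, in which case $K$ products are drawn uniformly, or *optimistic*. Let $n_t$ count the random rounds up to time $t$. The Lasso is refitted after each round $a\in\{1,c,c^2,\dots\}$, where $c\ge2$ is an integer. *Epoch $a$* consists of the rounds $a<t\le\min\{ca,T\}$.

The schedule of random rounds (§4.4) depends only on its own coin flips. In §4.1–4.3 we condition on it and study one epoch that is *regular*, meaning

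$$
\sqrt T\le a\le T,\qquad \tfrac14C_0a^{1/2}\le n_a\le6C_0a^{2/3}.\tag{4}
$$

In particular, $C_0\le a^{1/5}$. Condition (3) and Assumptions A.1–A.3 are in force throughout. All proofs are in the Electronic Companion.

### 4.1. The Lasso and Feature Selection

Let $\mathcal W$ be the set of random rounds up to $a$, and let $\mathcal G_0(t)=C_{lasso}\,s\sqrt{\log(dt)/n_t}$. The algorithm computes

$$
\hat\beta\in\arg\min_\beta\ \frac1{n_a}\sum_{k\in\mathcal W}\ell_k(\beta)+\lambda\|\beta\|_1,\qquad
\lambda=2\sqrt2\,x_{\max}\sqrt{\frac{\log(da)}{n_a}},\tag{5}
$$

and selects $\mathcal S=\{j:|\hat\beta_j|\ge2\mathcal G_0(a)\}$. By (4), $\mathcal G_0(a)\lesssim a^{-1/4}$. Write $\hat\Sigma=n_a^{-1}\sum_{k\in\mathcal W}M_k$, and let $\Sigma$ be the mean of $M_k$ in a random round.

**Assumption A.2.** There is $\kappa>0$ such that $u^\top\Sigma u\ge\frac\kappa s\|u_{\mathcal S^*}\|_1^2$ whenever $\|u\|_1\le4\|u_{\mathcal S^*}\|_1$.

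WWY impose this condition, and A.3 below, on expected Hessians. By (2), their versions imply ours.

**Lemma 1.** *In a regular epoch, with probability $1-\mathcal O(T^{-2})$, we have $\|\hat\beta-\beta^*\|_1\le\mathcal G_0(a)$. On this event $\mathcal S\subseteq\mathcal S^*$, and $|\beta_j^*|<3\mathcal G_0(a)$ for every $j\notin\mathcal S$.*

Thus $\mathcal S$ takes one of only $2^s$ values. A union bound will let us reuse the data that selected it.

### 4.2. Random Projection and Coefficient Estimation

The algorithm draws a fresh $m\times(d-|\mathcal S|)$ matrix $P$ with i.i.d. $N(0,1/m)$ entries. Define $\Pi x=(x_{\mathcal S},Px_{\mathcal S^c})$, which is $P_0Qx$ in WWY's notation. For all rounds $k$, including earlier ones, put $z_{k,i}=\Pi x_{k,i}$, and let $V_t=\sum_{k<t}\Pi M_k\Pi^\top$. The estimate in round $t$ is

$$
\hat\theta_t\in\arg\min\Big\{\sum_{k<t}\ell_k(\Pi^\top\theta):\ \|\theta-\Pi\hat\beta\|\le\tau\Big\}.\tag{6}
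$$

The original radius $\tau_0$ and the corrected radius $\tau$ are

$$
\tau_0=\min\Big\{\frac{\rho}{8Kx_{\max}},\frac{\mu n_a}{4L_3a}\Big\},\qquad
\tau=\max\{\tau_0,\ 4s\nu\,\mathcal G_0(a)\}.\tag{7}
$$

**Assumption A.3.** There is $\mu>0$ such that $\Pi\Sigma\Pi^\top\succeq\mu I$.

This is a hypothesis on the projections actually drawn. Each failure probability below refers to the event that it holds and the conclusion fails.

**Lemma 2.** *Let $\epsilon=x_{\max}\max_{j\notin\mathcal S}|\beta_j^*|$, with $\epsilon=0$ if no such $j$ exists. In a regular epoch, with probability $1-\mathcal O(T^{-2})$, the conclusion of Lemma 1 holds, and for every round $t$ of the epoch:*

1. *$I\preceq V_t\preceq V_{t+1}\preceq T^2I$.*
2. *$|z_{k,i}^\top\hat\theta_t|\le\log(2\eta)$ for all $k$ and $i$.*
3. *$|z_{t,i}^\top\hat\theta_t-x_{t,i}^\top\beta^*|\le\epsilon+C\sqrt{D+t\epsilon^2}\,\|z_{t,i}\|_{V_t^{-1}}$ for all $i$, where $C$ depends only on $K$ and $\eta$.*

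The lemma covers both regimes. Missed features enter only through $\epsilon$.

### 4.3. Assortment Selection

Let $H_t$ be the Hessian of the objective in (6) at $\hat\theta_t$, and let $\sigma_{t,i}=\psi''(z_{t,i}^\top\hat\theta_t)$, with $\psi$ in one variable. WWY's upper-confidence bound, their Eq. (5), is

$$
v^{ucb}_{t,i}=e^{z_{t,i}^\top\hat\theta_t}+\eta x_{\max}\mathcal G_1+\tfrac12(1+\eta)^2\lambda_{\max}\delta^2
+\sqrt2R_{\max}(1+\eta)^2\omega_t\sqrt{\sigma_{t,i}}\,\|z_{t,i}\|_{H_t^{-1}},\tag{8}
$$

where

$$
\omega_t^2=64x_{\max}^2t\,\mathcal G_1\delta+512\big(C_3(s+m)+1\big)\log t,
$$

$$
\mathcal G_1=6\sqrt s\,\mathcal G_0(a)\,\frac{s(C_1^2+\log d)+(C_1^{-1}+C_2^{-1})\log a+m}{m}\cdot\mathbb 1\{\mathcal G_0(a)\ge\beta_{\min}/3\}.
$$

An optimistic round offers a maximizer of $R_t(A,v_t^{ucb})$ over $|A|\le K$.

WWY's description leaves a few points open, which we settle in line with their analysis.

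- Their $\delta$ is the unobservable error $\|\hat\theta_t-\Pi\beta^*\|$. Their proof replaces it by the radius, and we likewise set $\delta=\tau$.
- Their $\omega_t$ contains a further term $\Gamma_t$. As printed it is the positive part of a log-likelihood, hence zero, and their regret calculation drops it.
- The quantity $\mathcal G_1$ refers to the latest Lasso fit and vanishes in the data-rich regime.
- Problems (5) and (6) minimize the *negative* log-likelihood. If $H_t$ is singular, its pseudo-inverse is used.

**Lemma 3.** *On the event of Lemma 2, the regret of the optimistic rounds of epoch $a$ is at most*

$$
C\Big[a\big(\mathcal G_1+\tau^2+\sqrt{\mathcal G_1\tau D}\big)+D\sqrt a\Big].
$$

### 4.4. Sampling Schedule and Cumulative Regret

With the convention $\mathcal G_0(0)=\infty$, round $t$ is random with probability

$$
\min\Big\{1,\ C_0\big(t^{-1/2}+t^{-1/3}\,\mathbb 1\{\mathcal G_0(t-1)\ge\beta_{\min}/3\}\big)\Big\}.
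$$

**Theorem 1.** *Under Assumptions A.1–A.3 and condition (3), the following hold with probability $1-\mathcal O(1/T)$.*

*(a) If $\mathcal G_0(t)\ge\beta_{\min}/3$ for all $t\in[\sqrt T,T]$, then*

$$
\mathrm{Regret}(T)\lesssim s^2\sqrt{s+m}\,\log d\cdot T^{2/3}\log^{3/2}T .
$$

*This part also holds for the algorithm with the original radius $\tau_0$.*

*(b) If $T\ge C\beta_{\min}^{-8}$ for a sufficiently large constant $C$, then $\mathcal G_0(T)<\beta_{\min}/3$ and*

$$
\mathrm{Regret}(T)\lesssim(s^2\log d+m)\cdot T^{1/2}\log T .
$$

To recover (1), take $T_0$ so large that the horizon conditions in (3) and (b) hold for all $T\ge T_0$. The bound in (b) is below both lines of (1). Hence **Theorem 4 of WWY holds with the radius (7)**, and without the term $2e^{-C_2m}$ in the failure probability.

Part (a) gives the data-poor bound at horizons that do not depend on $\beta_{\min}$. Its hypothesis says that the run is still in the data-poor regime. It holds whenever $\mathcal G_0(T)\ge\beta_{\min}/2$, because $\mathcal G_0(t)\ge\mathcal G_0(T)/\sqrt2$ on $[\sqrt T,T]$.

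## 5. The Impact of the Radius

The following instance shows that a correction is necessary. Fix any $m\ge1$, and let $d=m+1$, $K=N_t=2$ and $\beta^*=\mathbf e_1$, where $\mathbf e_j$ denotes a coordinate vector. Put $r^*=e/(1+e)$.

- Product 1 has feature $\mathbf e_1$ and reward $1$.
- Product 2 has feature $\mathbf e_J$ and reward $r^*-Y^2/2$. Here $J$ is uniform on $\{2,\dots,d\}$, $Y$ is uniform on $(0,1)$, and both are drawn independently in each round.

We have $\Sigma=\mathrm{diag}(1,1/m,\dots,1/m)\succ0$. So A.1 and A.2 hold, and almost surely every projection with $\mathcal S\subseteq\mathcal S^*$ satisfies A.3 for some $\mu>0$. By (2), the Hessian forms of these assumptions hold on bounded parameter sets as well.

**Proposition 1.** *On this instance, the algorithm with radius $\tau_0$, or any smaller radius, has $\mathrm{Regret}(T)=\Omega(T^{5/8})$ with probability tending to one.*

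The instance does not depend on $T$, it is data-rich with probability tending to one, and $m$ can be chosen so that $2e^{-C_2m}<1/2$. The second line of (1) therefore fails for the original radius, whatever $T_0$ is.

## 6. Conclusion

The regret bounds of Lasso-RP-MNL follow from a Lasso error bound, one likelihood comparison and a determinant argument. The likelihood comparison needs the constraint set to contain a good model, and the original radius does not ensure this in the data-rich regime. The proof also shows that the Gaussian distribution of the projection matters only through a bound on its column norms.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5):1453–1485.

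Bellec PC, Lecué G, Tsybakov AB (2018) Slope meets Lasso: Improved oracle bounds and optimality. *Annals of Statistics* 46(6B):3603–3642.

Bühlmann P, van de Geer S (2011) *Statistics for High-Dimensional Data* (Springer).

Chen X, Wang Y, Zhou Y (2018) Dynamic assortment optimization with changing contextual information. arXiv:1810.13069.

Dani V, Hayes TP, Kakade SM (2008) Stochastic linear optimization under bandit feedback. *Conference on Learning Theory*.

Filippi S, Cappé O, Garivier A, Szepesvári C (2010) Parametric bandits: The generalized linear case. *Advances in Neural Information Processing Systems* 23.

Hao B, Lattimore T, Wang M (2020) High-dimensional sparse linear bandits. *Advances in Neural Information Processing Systems* 33.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Oh M, Iyengar G (2021) Multinomial logit contextual bandits: Provable optimality and practicality. *AAAI Conference on Artificial Intelligence*.

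Wang X, Wei MM, Yao T (n.d.) Online assortment optimization with high-dimensional data. Working paper.

Wang X, Wei MM, Yao T (2023) Efficient sparse linear bandits under high dimensional data. *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2431–2443.

Zanette A, Lazaric A, Kochenderfer M, Brunskill E (2020) Learning near optimal policies with low inherent Bellman error. *International Conference on Machine Learning*.

---

# Electronic Companion

The proofs use two concentration bounds, Lemmas EC.1 and EC.2, which are stated and proved in §EC.6.

## EC.1. Proof of Lemma 1

Write $n=n_a$. Apply Lemma EC.1 to the rounds $\mathcal W$ with $B=I$, $\varrho=nx_{\max}^2/20$ and $\zeta=T^{-2}$. The log-determinant there is at most $\mathrm{tr}(n\hat\Sigma)/\varrho\le20K\le\log T$. Also $\lambda\ge2x_{\max}\sqrt{\log T/n}$, because $a\ge\sqrt T$. Hence, for all $u$,

$$
\frac1n\sum_{k\in\mathcal W}\xi_k^\top u
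\le\sqrt{\frac{5\log T}n}\Big(\|u\|_{\hat\Sigma}+\frac{x_{\max}\|u\|}{\sqrt{20}}\Big)
\le\frac\gamma4\|u\|_{\hat\Sigma}^2+C\lambda^2+\frac\lambda4\|u\|_1.\tag{EC.1}
$$

Take $u=h(\hat\beta-\beta^*)$, where $h$ is the largest number in $(0,1]$ with $x_{\max}\|u\|_1\le\log2$. By convexity, the objective in (5) is no larger at $\beta^*+u$ than at $\beta^*$. The lower bound in (2) applies between these two points, so

$$
\frac\gamma2\|u\|_{\hat\Sigma}^2\le\frac1n\sum_{k\in\mathcal W}\xi_k^\top u+\lambda\big(2\|u_{\mathcal S^*}\|_1-\|u\|_1\big).
$$

Together with (EC.1), this gives

$$
\frac\gamma4\|u\|_{\hat\Sigma}^2\le C\lambda^2+\lambda\Big(2\|u_{\mathcal S^*}\|_1-\frac34\|u\|_1\Big).
$$

If $\|u\|_1>4\|u_{\mathcal S^*}\|_1$, the right side is at most $C\lambda^2-\lambda\|u\|_1/4$, so $\|u\|_1\lesssim\lambda$. Otherwise, A.2 and Lemma EC.2 with $B=I$ give $\|u\|_{\hat\Sigma}^2\ge\kappa\|u\|_1^2/(32s)$, so $\|u\|_1^2\lesssim s\lambda^2+s\lambda\|u\|_1$.

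In both cases $\|u\|_1\lesssim s\lambda$, and hence $\|u\|_1\le\mathcal G_0(a)$ for large $C_{lasso}$. Since $\mathcal G_0(a)=o(1)$, the constraint defining $h$ is slack, and $h=1$. The claims about $\mathcal S$ follow from the triangle inequality. ∎

## EC.2. Proof of Lemma 2

**Concentration.** Draw an $m\times d$ matrix $G$ with i.i.d. $N(0,1/m)$ entries before round 1, and let $P$ consist of its columns outside $\mathcal S$. This does not change the law of the algorithm. Each column $g$ satisfies $\mathbb Ee^{\|g\|^2/4}=(1-\frac1{2m})^{-m/2}\le\sqrt2$. So all columns have norm at most $\nu$, except with probability $\sqrt2\,d(dT)^{-9/4}\le T^{-2}$. Fix such a $G$. Then $\|\Pi u\|\le\nu\|u\|_1$ for every $u$.

On the event of Lemma 1, $\Pi$ is one of $2^s$ fixed matrices. Apply Lemma EC.2 to each of them. Also apply Lemma EC.1 to each of them and each set $\{1,\dots,t-1\}$, with $\varrho=1$ and $\zeta=2^{-s}T^{-3}$. The total failure probability is $\mathcal O(T^{-2})$.

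By A.3, $V_t\succeq n_a(\mu-o(1))I\succeq I$. Moreover, $\mathrm{tr}\,V_{t+1}\le TK\nu^2x_{\max}^2\le T^2$. This proves claim 1. Since $V_t$ has at most $s+m$ rows, Lemma EC.1 now yields

$$
\sum_{k<t}\xi_k^\top\Pi^\top u\lesssim\sqrt D\,\|u\|_{V_t}\qquad\text{for all }u.\tag{EC.2}
$$

**The comparison point.** Let $\bar\beta$ agree with $\beta^*$ on $\mathcal S$ and vanish elsewhere. Put $\bar\theta=\Pi\bar\beta=(\beta^*_{\mathcal S},0)$. Then $\Pi^\top\bar\theta=\bar\beta$ exactly, so

$$
|z_{k,i}^\top\bar\theta-x_{k,i}^\top\beta^*|\le\epsilon\qquad\text{for all }k,i.\tag{EC.3}
$$

The point $\bar\theta$ is feasible in (6), because Lemma 1 gives

$$
\|\bar\theta-\Pi\hat\beta\|\le\nu\|\bar\beta-\hat\beta\|_1\le\nu(3s+1)\mathcal G_0(a)\le\tau .
$$

Every feasible $\theta$ therefore satisfies $|z_{k,i}^\top\theta|\le\log\eta+\epsilon+2x_{\max}\nu\tau$. Here $\epsilon\le3x_{\max}\mathcal G_0(a)=o(1)$. By (4) and (7),

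$$
\nu\tau\lesssim C_0^{3/2}a^{-1/3}+C_0a^{-1/4}\le a^{-1/30}+a^{-1/20}=o(1).
$$

This proves claim 2, and shows that the lower bound in (2) applies on the whole feasible ball.

**The likelihood comparison.** Let $\Delta=\hat\theta_t-\bar\theta$. The objective in (6) is no larger at $\hat\theta_t$ than at $\bar\theta$. Taylor's formula at $\bar\theta$ and (2) give

$$
\frac\gamma2\|\Delta\|_{V_t}^2\le\sum_{k<t}\xi_k^\top\Pi^\top\Delta+\sum_{k<t}\big[\nabla\psi(X_k\beta^*)-\nabla\psi(X_k\bar\beta)\big]^\top X_k\Pi^\top\Delta .
$$

The map $\nabla\psi$ is 1-Lipschitz, so each bracket has norm at most $\epsilon\sqrt K$. By Cauchy–Schwarz the second sum is at most $\epsilon\sqrt{Kt}\,\|\Delta\|_{V_t}$. With (EC.2) we obtain $\|\Delta\|_{V_t}\lesssim\sqrt{D+t\epsilon^2}$. Claim 3 follows from (EC.3) and $|z^\top\Delta|\le\|z\|_{V_t^{-1}}\|\Delta\|_{V_t}$. ∎

## EC.3. Proof of Lemma 3

**Optimism.** If $\mathcal G_0(a)<\beta_{\min}/3$, Lemma 1 gives $\epsilon=0$. Otherwise $\mathcal G_1\ge6\mathcal G_0(a)$. In both cases $\epsilon\le x_{\max}\mathcal G_1/2$. By (7), we also have $\epsilon\le x_{\max}\tau/\nu$. Multiplying these bounds and using $\log T\le2\log t$ gives

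$$
D+t\epsilon^2\le(C_3^{-1}+\nu^{-1})\,\omega_t^2 .
$$

The exponential is $2\eta$-Lipschitz below $\log(2\eta)$. For large $C_3$ and $T_1$, Lemma 2 therefore implies

$$
\big|e^{z_{t,i}^\top\hat\theta_t}-v_{t,i}\big|\le\eta x_{\max}\mathcal G_1+\sqrt\gamma\,\omega_t\|z_{t,i}\|_{V_t^{-1}} .
$$

By (2), $\gamma V_t\preceq H_t\preceq V_t$ and $\gamma\le\sigma_{t,i}\le1$. So the last term of (8) lies between $\sqrt\gamma\,\omega_t\|z_{t,i}\|_{V_t^{-1}}$ and a constant multiple of it. Thus

$$
0\le v^{ucb}_{t,i}-v_{t,i}\lesssim\mathcal G_1+\tau^2+\omega_t\|z_{t,i}\|_{V_t^{-1}}.\tag{EC.4}
$$

**One round.** Let $A^*$ be an optimal assortment, with reward $R^*$, and let $A'=\{i\in A^*:r_{t,i}\ge R^*\}$. Then

$$
R^*=\sum_{i\in A^*}v_{t,i}(r_{t,i}-R^*)\le\sum_{i\in A'}v^{ucb}_{t,i}(r_{t,i}-R^*),
$$

which rearranges to $R^*\le R_t(A',v_t^{ucb})$. In an optimistic round it follows that

$$
R^*\le R_t(A_t,v_t^{ucb})\le R_t(A_t,v_t)+R_{\max}\sum_{i\in A_t}(v^{ucb}_{t,i}-v_{t,i}).
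$$

Put $w_t^2=\sum_{i\in A_t}\|z_{t,i}\|^2_{V_t^{-1}}$. The regret of a round never exceeds $R_{\max}$, and $\omega_t\ge1$. By (EC.4), it is therefore $\lesssim\mathcal G_1+\tau^2+\omega_t\min\{1,w_t\}$.

**Summation.** For $E\succeq0$ we have $\det(I+E)\ge1+\mathrm{tr}\,E$, so $\det V_{t+1}\ge(1+w_t^2)\det V_t$. Summing over the epoch and using claim 1 of Lemma 2,

$$
\sum_t\min\{1,w_t^2\}\le2\sum_t\log(1+w_t^2)\le4D .
$$

The epoch has at most $ca$ rounds, and $\omega_t^2\lesssim a\mathcal G_1\tau+D$ in each of them. Cauchy–Schwarz completes the proof. ∎

## EC.4. Proof of Theorem 1

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Declare round $k$ random when $U_k$ is at most its sampling probability. For $\alpha\in\{1/2,2/3\}$ and $4\sqrt T\le t\le T$, consider

$$
\#\{t/2<k\le t:\ U_k\le C_0t^{\alpha-1}\}\qquad\text{and}\qquad\#\{k\le t:\ U_k\le2C_0k^{\alpha-1}\}.\tag{EC.5}
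$$

Since $C_0t^{\alpha-1}\le1$, both means lie in $[C_0t^\alpha/2,\ 2C_0t^\alpha/\alpha]$. By Chernoff's bound, a sum of independent indicators with mean $q$ lies in $[q/2,2q]$ except with probability $2e^{-q/8}$. So with probability $1-\mathcal O(1/T)$ this is true of all the counts (EC.5).

Round $k$ is random if $U_k\le C_0k^{-1/2}$, and only if $U_k\le2C_0k^{-1/3}$. Hence $\frac14C_0t^{1/2}\le n_t\le6C_0t^{2/3}$ for $t\ge4\sqrt T$, and every epoch with $a\ge4\sqrt T$ is regular. At most $4c\sqrt T$ rounds precede these epochs. Lemmas 2 and 3 and a union bound give, with probability $1-\mathcal O(1/T)$,

$$
\mathrm{Regret}(T)\lesssim\sqrt T+n_T+\sum_{a}\Big[a\big(\mathcal G_1+\tau^2+\sqrt{\mathcal G_1\tau D}\big)+D\sqrt a\Big],\tag{EC.6}
$$

where $a$ runs over the powers of $c$ in $[4\sqrt T,T]$.

**Part (a).** The indicator in the sampling probability equals one in all rounds $k\in(a/2,a]$. So (EC.5) gives $n_a\asymp C_0a^{2/3}$. Consequently

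$$
\mathcal G_0(a)\lesssim a^{-1/3},\qquad \mathcal G_1\lesssim C_0a^{-1/3},\qquad \tau_0\asymp C_0a^{-1/3}\le1,\qquad 4s\nu\mathcal G_0(a)\lesssim\sqrt{C_0}\,a^{-1/3}.
$$

Since $C_0\gtrsim\log T$ is large, $\tau=\tau_0$ in all these epochs. Each summand of (EC.6) is $\lesssim C_0\sqrt D\,a^{2/3}$, and summing the geometric series gives $\mathrm{Regret}(T)\lesssim C_0\sqrt D\,T^{2/3}$. Lemmas 1–3 do not depend on the radius used in earlier epochs, so the bound also holds for the original algorithm.

**Part (b).** For $t\ge4\sqrt T$ we have $\mathcal G_0(t)\lesssim t^{-1/4}\le T^{-1/8}$, and hence $\mathcal G_0(t)<\beta_{\min}/3$. So $\mathcal G_1=0$ throughout (EC.6).

A random round $k$ with $U_k>C_0k^{-1/2}$ requires $\mathcal G_0(k-1)\ge\beta_{\min}/3$, which forces $n_{k-1}\lesssim C_0\beta_{\min}^{-2}\lesssim C_0T^{1/4}$. Each such round increases the sample count, so there are $\mathcal O(C_0T^{1/4})$ of them. By (EC.5), $n_t\asymp C_0\sqrt t$ for $t\ge4\sqrt T$. Thus

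$$
\tau^2\lesssim C_0^2a^{-1}+C_0a^{-1/2}\lesssim C_0a^{-1/2},
$$

and (EC.6) gives $\mathrm{Regret}(T)\lesssim(C_0+D)\sqrt T$. ∎

## EC.5. Proof of Proposition 1

Here constants may depend on $m$, and all statements hold with probability tending to one. Let $a$ be the power of $c$ in $(T/c^2,T/c]$. The analysis of the schedule in §EC.4 does not involve the radius, so

$$
n_a\asymp\sqrt T\log T,\qquad\lambda\asymp\mathcal G_0(a)\asymp T^{-1/4},\qquad\mathcal G_1=0,\qquad\tau_0\lesssim T^{-1/2}\log T .
$$

**The Lasso is biased.** Since $n_a^{-1/2}=o(\lambda)$, the empirical frequencies of the pair $(J,i_k)$ over $\mathcal W$ are within $o(\lambda)$ of their probabilities. In particular, product 1 is chosen with frequency $f=e/(2+e)+o(\lambda)$. Define $y$ by $e^y/(2+e^y)=f-\lambda$, so that $1-y\asymp\lambda$.

At $\beta=y\mathbf e_1$, the fitted probability of product 2 is $(1-f+\lambda)/2=1/(2+e)+\lambda/2+o(\lambda)$. The gradient of the average loss thus has first coordinate $-\lambda$ and other coordinates $\lambda/(2m)+o(\lambda)$. These satisfy the optimality conditions of (5), whose objective is strictly convex. Hence $\hat\beta=y\mathbf e_1$, $\mathcal S=\{1\}$ and $\Pi\hat\beta=(y,0)$.

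**The bias persists.** Throughout epoch $a$, the constraint gives $z_{t,1}^\top\hat\theta_t\le y+\tau_0$. The columns of $P$ have norm at most $\nu$, so all fitted utilities are within $o(1)$ of the true ones. By (2), $H_t\succeq\gamma V_t$.

Product 1 has the highest reward and $K=2$, so it is offered in every round. Therefore $V_t$, which is positive definite, is block diagonal with first block $t-1$. For product 1, the last two terms of (8) are then $\mathcal O(\sqrt{\log T/T})=o(\lambda)$, and $e-v^{ucb}_{t,1}\gtrsim\lambda$. So there is a deterministic $g\asymp T^{-1/4}$ with $R_t(\{1\},v_t^{ucb})<r^*-g$ throughout the epoch.

**The resulting regret.** Suppose that $r^*-r_{t,2}\in[g/2,g]$. Then $r_{t,2}>R_t(\{1\},v_t^{ucb})$, so the algorithm offers both products. Compared with offering product 1 alone, it loses

$$
r^*-\frac{e+r_{t,2}}{2+e}=\frac{r^*-r_{t,2}}{2+e}\gtrsim g .
$$

This happens independently in each round with probability $\asymp\sqrt g$, and the epoch has $\asymp T$ rounds. By Chernoff's bound, the regret is $\gtrsim Tg^{3/2}\asymp T^{5/8}$. ∎

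## EC.6. Technical Lemmas

Both lemmas hold conditionally on the schedule and on the Gaussian matrices drawn in advance.

**Lemma EC.1.** *Fix a matrix $B$ with $d$ columns, a set $W$ of rounds, $\varrho>0$ and $\zeta\in(0,1)$. Let $\xi=\sum_{k\in W}B\xi_k$ and $V=\sum_{k\in W}BM_kB^\top$. With probability at least $1-\zeta$, for all $u$,*

$$
\xi^\top u\le\sqrt{\log\det(I+V/\varrho)+2\log(1/\zeta)}\ \|u\|_{V+\varrho I}.
$$

*Proof.* Hoeffding's lemma states that $\mathbb Ee^{Z-\mathbb EZ}\le e^{h^2/2}$ if $|Z|\le h$. Given the past and $X_k$, the variable $w^\top\xi_k$ is the centered version of $w^\top x_{k,i_k}$, and $|w^\top x_{k,i_k}|\le\|X_kw\|$. Taking $w=B^\top u$ and conditioning round by round gives $\mathbb E\exp(\xi^\top u-\frac12\|u\|_V^2)\le1$ for each fixed $u$. Averaging over $u\sim N(0,I/\varrho)$ yields

$$
\mathbb E\Big[\det(I+V/\varrho)^{-1/2}\exp\big(\tfrac12\|\xi\|^2_{(V+\varrho I)^{-1}}\big)\Big]\le1 .
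$$

Markov's inequality and Cauchy–Schwarz finish the proof. ∎

**Lemma EC.2.** *Fix a matrix $B$ whose $d$ columns have norm at most $\nu$. In a regular epoch, with probability at least $1-2^{-s}T^{-2}$, the Frobenius norm of $B(\hat\Sigma-\Sigma)B^\top$ is $o(1)/s$.*

*Proof.* The matrices $BM_kB^\top$, $k\in\mathcal W$, are i.i.d., with Frobenius norm at most $\Lambda=K\nu^2x_{\max}^2$. By independence, the norm in question has second moment at most $\Lambda^2/n_a$. It changes by at most $2\Lambda/n_a$ when one sample is replaced.

McDiarmid's (1989) inequality states that a function of $n$ independent variables with differences bounded by $h$ exceeds its mean by more than $h\sqrt{n\log(1/\zeta)/2}$ with probability at most $\zeta$. With the stated probability, the norm is therefore at most

$$
\Lambda\,\frac{1+\sqrt{2\log(2^sT^2)}}{\sqrt{n_a}}\lesssim\nu^2a^{-1/4}\lesssim\frac{C_0a^{-1/4}}s\le\frac{a^{-1/20}}s .
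$$

Here we used $\log(2^sT^2)\lesssim C_0$ and (4). ∎
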